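# Responsibility Measures for Conjunctive Queries with Negation via Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Figueira, and Lafourcade (ICDT 2026) defined signed and positive versions of the weighted sums of minimal supports (WSMS) for queries with safe negation. For polynomial-time weights, they showed that both are tractable in data complexity for unions of conjunctive queries, and in combined complexity for three restricted classes of conjunctive queries. We give one short proof of all these results, and of the earlier counting theorem on which the combined complexity bounds depend. Each minimal support is represented by its least satisfying assignment, and these representatives are counted by inclusion–exclusion. The only result we import is that homomorphisms can be counted in polynomial time under bounded generalized hypertree width. In combined complexity, the proof covers both measures for all conjunctive queries of bounded generalized hypertree width and bounded self-join width in which each negated atom is guarded or of bounded arity. This properly extends the three original classes.

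## 1 Introduction

One way to measure the responsibility of a fact for a query answer is to add up weights over the minimal supports containing it, that is, over the inclusion-minimal sets of facts that make the query true. These WSMS measures were introduced for monotone queries in [2]. Bienvenu, Figueira, and Lafourcade [1] extended them to conjunctive queries with negated atoms and inequalities (CQ¬) and to their unions (UCQ¬). Their *signed* supports record both present and absent facts, and their *positive* supports record only present ones.

Computing these measures comes down to counting minimal supports, which is not the same as counting satisfying assignments. For a small example, take

$$q=\exists xyz\; R(x)\wedge R(y)\wedge T(y,z)\wedge x\neq z,\qquad D=\{R(1),R(2),T(1,1),T(1,3)\}.$$

The satisfying values of $(x,y,z)$ are $(1,1,3)$, $(2,1,1)$ and $(2,1,3)$. There are only two minimal supports, because the third assignment uses a strict superset of the facts used by the first. For other queries, several assignments may also use exactly the same facts.

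Notice that the first and third assignments differ only on a variable of the self-join $R(x)\wedge R(y)$. This is a general phenomenon. When the self-joins involve boundedly many terms, an assignment has only boundedly many rivals that could make it redundant. Inclusion–exclusion then counts the satisfying assignments none of whose rivals is satisfying.

**Related Work.** The three combined complexity bounds of [1] rest on [2, Theorem 6.6], which counts the minimal supports of conjunctive queries of bounded generalized hypertree width and bounded self-join width. That theorem is the closest earlier work, together with a later adaptation of its method to deciding relevance [3]. The plan of branching on the self-join variables and then counting homomorphisms comes from [2]. Counting a union through least witnesses is a standard device (see, e.g., [6]), as is inclusion–exclusion over conjunctions of queries (see, e.g., [4]). Section 4 compares the proofs.

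**Contributions.** Theorem 3.1 gathers the WSMS tractability results of [1] into one statement, which we prove without using any result of [1, 2, 3]. The data complexity part is a direct enumeration, as it was in [1, 2].

The simplification lies in the combined complexity part. A single identity, Equation (3), replaces the quotient queries of [2], the homomorphism tests between them, and the treatment of their automorphisms. It also replaces the three separate arguments by which [1] transfers that machinery to negation. Under bounded generalized hypertree width and bounded self-join width, the identity handles both kinds of support, and any mixture of guarded and bounded-arity negations. We do not revisit the results of [1] on relevance or on the drastic Shapley value.

## 2 Preliminaries

**Conjunctive Queries with Negations.** A *term* is a variable or a constant. A *fact* is a relational atom without variables, and a *database* $D$ is a finite set of facts. We write $\Delta$ for the set of constants of $D$. A map from variables to constants acts on terms, atoms and queries by substitution, leaving all other terms unchanged.

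A *CQ¬* is an existentially closed conjunction of atoms, negated atoms and inequalities $t\ne t'$. It must be *safe*: each of its variables occurs in a non-negated relational atom. A *UCQ¬* is a finite disjunction of CQ¬s, and a *CQ* is a CQ¬ with neither negated atoms nor inequalities. A negated atom is *guarded* if some non-negated relational atom, its *guard*, contains all its variables.

**Widths.** The *hypergraph* of a CQ¬ has the variables as vertices. Each conjunct contributes its set of variables as an edge, and this includes negated atoms and inequalities, as in [1]. The *generalized hypertree width* is at most $k$ if the hypergraph has a tree decomposition in which every bag is covered by at most $k$ edges. Repeating an edge does not change the width. Deleting vertices does not increase it, since we can delete them from every bag.

Two distinct atoms are *mergeable* if some fact is an instance of both. This can be tested in polynomial time by renaming their variables apart and unifying. Within a set $A$ of atoms, an atom is *mergeable* if it is mergeable with another member of $A$. The *self-join width* of $A$ is the number of terms, constants included, that occur in its mergeable atoms.

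**Responsibility Measures via Minimal Supports.** We follow the definitions of [1]. The signed database $D^\pm$ contains $+R(\bar c)$ for each $R(\bar c)\in D$, and $-R(\bar c)$ for each fact $R(\bar c)\notin D$ of the schema with all constants in $\Delta$. The query $q^\pm$ is obtained from $q$ by writing $+R(\bar t)$ for $R(\bar t)$ and $-R(\bar t)$ for $\neg R(\bar t)$.

To treat both kinds of support at once, we fix a set $P$ of *players* and, for each CQ¬ $q$, a set $A$ of *scored atoms*:

| | Players $P$ | Scored atoms $A$ |
|---|---|---|
| Signed supports | all of $D^\pm$ | all relational atoms of $q^\pm$ |
| Positive supports | the $+$ facts, identified with $D$ | the $+$ atoms of $q^\pm$ |

In either case, a *support* is a set $S\subseteq P$ such that $S\cup(D^\pm\setminus P)\models q^\pm$. Minimality always refers to inclusion. By safety, every variable of $q$ occurs in $A$.

Given a weight function $w$, the *WSMS score* of $\alpha\in P$ is

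$$\phi^w(\alpha)=\sum_{S\text{ minimal support},\ \alpha\in S} w(|S|).$$

The signed MS-Shapley value and the MPS-Shapley value of [1] are the Shapley values of the game on $P$ that gives each coalition the number of minimal supports it contains. As observed in [1, 2], they correspond to $w(s)=1/s$. Indeed, in an ordering of $P$, the marginal contribution of $\alpha$ is the number of minimal supports whose last element is $\alpha$. A given set $S\ni\alpha$ ends with $\alpha$ in a fraction $1/|S|$ of the orderings.

We shall use one classical result.

**Theorem 2.1** ([7]; see also [5, Lemma 2.10(d) and Theorem 4.1]). *Fix $k$. Given a database and a CQ of generalized hypertree width at most $k$, the number of homomorphisms from the query to the database can be computed in polynomial time. The schema is part of the input, and no decomposition needs to be supplied.*

## 3 Responsibility Measures via Canonical Solutions

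This section proves the following theorem.

**Theorem 3.1.** *Consider either signed or positive supports, and let $w$ be computable in polynomial time. The number of minimal supports of any given size, and the score $\phi^w(\alpha)$ of any given player $\alpha$, can be computed*

**(a)** *in time polynomial in $D$, for every fixed UCQ¬;*

**(b)** *in time polynomial in $q$ and $D$, for every fixed $k\geq1$ and all CQ¬s $q$ such that*

1. *$q$ has generalized hypertree width at most $k$,*
2. *the set $A$ of scored atoms has self-join width at most $k$, and*
3. *each negated atom of $q$ is guarded or has arity at most $k$.*

Part (a) consists of the two WSMS data complexity results of [1, Proposition 3.9 and §4.2]. Part (b) contains the following statements, each of which also assumes bounded generalized hypertree width.

| Statement in [1] | Supports | Negated atoms | Self-joins |
|---|---|---|---|
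| Theorem 2.1 (from [2]) | ordinary | none | bounded width |
| Proposition 3.11 | signed | bounded arity | bounded width |
| §4.2, first combined bound | positive | bounded arity | no mergeable atoms |
| §4.2, second combined bound | positive | guarded | no mergeable atoms |

For the first row, note that without negated atoms the positive supports are the ordinary ones.

### 3.1 From Scores to Minimal Images

A *solution* of a CQ¬ $q$ is a map $h:\mathit{var}(q)\to\Delta$ that satisfies the inequalities and sends every relational atom of $q^\pm$ into $D^\pm$. Its *image* is the set $h(A)$. It *avoids* a set $F\subseteq P$ if its image is disjoint from $F$. The solutions and images of a UCQ¬ are those of its disjuncts.

**Lemma 3.2.** *For every UCQ¬ and every $F\subseteq P$, the minimal supports disjoint from $F$ are exactly the minimal sets among the images of solutions avoiding $F$.*

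*Proof.* A solution sends the scored atoms into $P$ and the other relational atoms into $D^\pm\setminus P$. Hence a subset of $P$ is a support if and only if it contains an image, and the minimal supports are the minimal images. Keeping only the images disjoint from $F$ does not affect their minimality, because their subsets are also disjoint from $F$. ∎

Let $n_s(F)$ be the number of minimal supports of size $s$ that are disjoint from $F$. As in [2, Lemma 5.1], scores reduce to such counts:

$$\phi^w(\alpha)=\sum_{s\ge1} w(s)\,\big(n_s(\varnothing)-n_s(\{\alpha\})\big). \tag{1}$$

Only sizes up to the number of atoms of $q$ contribute. It therefore suffices to compute $n_s(F)$ for $|F|\le1$.

### 3.2 Counting Minimal Images

Fix a CQ¬ $q$ whose set $A$ has self-join width at most $k$, and fix $F\subseteq P$. In this subsection, "solution" means a solution avoiding $F$.

Let $X$ be the set of variables occurring in the mergeable atoms of $A$, so that $|X|\le k$. Let $Y$ be the set of remaining variables. We write maps $\mathit{var}(q)\to\Delta$ as pairs $(a,u)\in\Delta^X\times\Delta^Y$. Note that $a(A)$ is a set of atoms in which the variables of $Y$ are still present.

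**Lemma 3.3.** *Let $a,b\in\Delta^X$ and $u,v\in\Delta^Y$.*

1. *$(b,v)(A)\subseteq(a,u)(A)$ if and only if $v=u$ and $b(A)\subseteq a(A)$.*
2. *$|(a,u)(A)|=|a(A)|$.*
3. *For each $a$, at most $k^k$ maps $b$ satisfy $b(A)\subseteq a(A)$.*

*Proof.* For all $\beta,\gamma\in A$, we have

$$(b,v)(\beta)=(a,u)(\gamma)\quad\Longrightarrow\quad b(\beta)=a(\gamma)\ \text{ and }\ v=u\text{ on }\mathit{var}(\beta)\cap Y. \tag{$*$}$$

Indeed, if $\beta=\gamma$, then the two maps agree on every variable of $\beta$. If $\beta\ne\gamma$, then the two atoms are mergeable, so neither contains a variable of $Y$.

Applying $(*)$ to each $\beta\in A$ gives the forward direction of Item 1, since every variable occurs in $A$. For the converse, apply $u$ to both sides of $b(A)\subseteq a(A)$.

Taking $(b,v)=(a,u)$ in $(*)$ shows that $u$ sends distinct atoms of $a(A)$ to distinct facts. This is Item 2.

For Item 3, let $x\in X$ occur in the mergeable atom $\beta$, and choose $\gamma\in A$ with $b(\beta)=a(\gamma)$. Then $\gamma$ equals $\beta$ or is mergeable with it, so $\gamma$ is a mergeable atom in both cases. Thus $b(x)=a(t)$ for some term $t$ of a mergeable atom. This leaves at most $k$ values for each of at most $k$ variables. ∎

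Order $\Delta^X$ by increasing $|a(A)|$, breaking ties lexicographically, and call this linear order $\prec$. Define the *rivals* and the *extensions* of $a$ by

$$\mathrm{Riv}(a)=\{b\prec a: b(A)\subseteq a(A)\},\qquad E_a=\{u\in\Delta^Y:(a,u)\text{ is a solution}\}.$$

A solution $(a,u)$ is *canonical* if $u\notin E_b$ for every $b\in\mathrm{Riv}(a)$.

**Lemma 3.4.** *Taking images is a bijection from the canonical solutions onto the minimal images. Consequently,*

$$n_s(F)=\sum_{a\,:\,|a(A)|=s}\ \Big|\,E_a\setminus\bigcup_{b\in \mathrm{Riv}(a)}E_b\,\Big|. \tag{2}$$

*Proof.* Let $(a,u)$ be a solution with image $S$. By Lemma 3.3(1), the solutions whose image is contained in $S$ are the solutions $(b,u)$ with $b(A)\subseteq a(A)$. They all share the component $u$, so $\prec$ orders them linearly. By definition, $(a,u)$ is canonical exactly when it is the least of them.

If $S$ is not minimal, one of these solutions has a smaller image. By Lemma 3.3(2) it precedes $(a,u)$, which is therefore not canonical. If $S$ is minimal, these are precisely the solutions with image $S$, and exactly one of them, the least, is canonical.

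This proves the bijection. Equation (2) follows by Lemmas 3.2 and 3.3(2). ∎

The set $E_b$ is the set of solutions of the query $b(q)$, whose variables are $Y$. An intersection of such sets is thus the set of solutions of the conjunction of these queries, taken with the variables $Y$ shared. Write $\#_F(p)$ for the number of solutions of a query $p$ avoiding $F$. Inclusion–exclusion turns (2) into

$$\boxed{\;n_s(F)=\sum_{a\,:\,|a(A)|=s}\ \ \sum_{B\subseteq \mathrm{Riv}(a)}(-1)^{|B|}\ \#_F\Big(a(q)\wedge\bigwedge_{b\in B}b(q)\Big).\;} \tag{3}$$

**Example 3.5.** Take $q$ and $D$ from the introduction, with $F=\varnothing$. Then $X=\{x,y\}$ and $Y=\{z\}$. Writing $a$ as the word $a(x)a(y)$, the only nonempty sets of extensions are $E_{11}=\{3\}$ and $E_{21}=\{1,3\}$. The map $11$ has no rival, and it is the only rival of $21$. Hence $n_2=|E_{11}|=1$ and $n_3=|E_{21}|-|E_{21}\cap E_{11}|=1$. The two minimal supports are $\{R(1),T(1,3)\}$ and $\{R(1),R(2),T(1,1)\}$. ◁

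### 3.3 Computing WSMS Values for Signed and Positive Facts

**Data Complexity.** *Proof of Theorem 3.1(a).* For a fixed UCQ¬, there are polynomially many maps from the variables of a disjunct to $\Delta$. List the distinct images of those that are solutions, and compare them pairwise to keep the minimal ones. By Lemma 3.2 this lists all minimal supports, from which the counts and scores can be read off. ∎

**Combined Complexity.** *Proof of Theorem 3.1(b).* By (1), it suffices to evaluate (3) for $|F|\le1$. By Lemma 3.3(3), the sum has at most $|\Delta|^{|X|}\,2^{k^k}$ terms. They can be listed in polynomial time, since the rivals are found by comparing all pairs $a,b\in\Delta^X$.

Consider one term, with query $p=a(q)\wedge\bigwedge_{b\in B}b(q)$. Every copy of $q$ in $p$ has the same hypergraph, namely that of $q$ with $X$ deleted. So $p$ has generalized hypertree width at most $k$. Substitution preserves guards and arities, so each negated atom of $p$ is guarded or has arity at most $k$.

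It remains to compute $\#_F(p)$, the number of satisfying assignments of $p^\pm$ in $D^\pm\setminus F$. Membership in $D^\pm\setminus F$ can be tested in polynomial time without building $D^\pm$. First evaluate and remove the conjuncts without variables, returning $0$ if one fails. For each remaining conjunct $\gamma$, list the following candidate maps $\mathit{var}(\gamma)\to\Delta$:

- for a $+$ atom, the at most $|D|$ maps that match it with a fact of $D$;
- for a guarded $-$ atom, the restrictions of the candidates of its guard (guards play the same role in [1, §4.2]);
- for any other conjunct, all maps, of which there are at most $|\Delta|^{\max(k,2)}$.

Store in a fresh relation $T_\gamma$ the candidates that make $\gamma$ true in $D^\pm\setminus F$. Every solution restricts to a candidate on each conjunct. Hence the solutions of $p$ avoiding $F$ are exactly the homomorphisms from the CQ $\bigwedge_\gamma T_\gamma(\mathit{var}(\gamma))$ to these relations. This CQ has the same hypergraph as $p$, up to empty edges, so Theorem 2.1 computes $\#_F(p)$ in polynomial time. ∎

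## 4 Related Work on Counting Minimal Supports

The proof of [2, Theorem 6.6] classifies assignments by the equivalence relation they induce on the terms of mergeable atoms. For each such relation, it forms a quotient of the query and adds inequalities to keep the classes apart. It then compares the resulting queries by homomorphisms, to select a family in which each minimal support arises from exactly one member. Finally, it has to bound the widths of these queries and account for their automorphisms. The later version in [3, Lemma 4.9] also selects among quotients, using cores and homomorphisms between them. On top of this, [1] adds a reduction for signed supports, a bijection lemma with a modification of the algorithm of [2] for positive supports, and a further reduction for guarded negation.

In Section 3, the order $\prec$ removes non-minimal images and repeated images in the same step. Substituting constants only deletes vertices, so the width bound is immediate. The two kinds of support differ only in the choice of $A$ and $P$.

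We do not claim a faster algorithm, as (3) carries a factor of $2^{k^k}$. That factor disappears when every conjunct is a scored atom, in particular for the CQs of [2]. In that case $b(A)\subseteq a(A)$ implies $E_a\subseteq E_b$, and (2) becomes

$$n_s(F)=\sum_{a\,:\,|a(A)|=s,\ \mathrm{Riv}(a)=\varnothing}\#_F\big(a(q)\big).$$

**Remark 4.1 (Inequalities).** With inequalities, the values of the self-join variables no longer determine whether an image is minimal. In Example 3.5, the solutions $(2,1,1)$ and $(2,1,3)$ agree on $X$, but only the first has a minimal image.

The proof of [1, Theorem 2.1] deals with inequalities by storing them as ordinary relations. If the stored tuples count as facts, this can change the minimal supports. In our example, each of the three solutions would use its own tuple for $x\ne z$, giving three minimal supports instead of two. Equation (3) avoids the problem because the relations $T_\gamma$ are introduced only after minimality has been dealt with. In particular, it proves the statement of [1, Theorem 2.1] with inequalities included.

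## 5 Concluding Remarks

Beyond bounding $|X|$, self-join width enters the proof only through the bound on the number of rivals. That bound uses the fact that the width of [1, 2] counts constants as well as variables. For CQs, [3, Definition 4.3] introduces a finer width, which counts only the variables at positions where two mergeable atoms differ. Because of inequalities, Theorem 3.1(b) does not extend to this finer width unless $\mathsf{\#P}\subseteq\mathsf{FP}$.

To see this, take a bipartite graph with sides $\{1,\dots,m\}$ and $\{c_1,\dots,c_m\}$. Let $D$ contain all facts $R(c_i)$, and a fact $U_j(c_i)$ for each edge $\{j,c_i\}$. The query

$$\exists x\,y_1\dots y_m\;\; R(x)\wedge\bigwedge_i R(c_i)\wedge\bigwedge_j\big(U_j(y_j)\wedge x\ne y_j\big)$$

has generalized hypertree width $1$, and its relational atoms have finer width $1$. All its images have size $2m$, so all are minimal. They correspond to the ways of choosing a neighbour for each $j$ while missing some $c_i$. Their number is therefore $\prod_j\deg(j)$ minus the number of perfect matchings, and counting perfect matchings is $\mathsf{\#P}$-hard [8].

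## References

[1] M. Bienvenu, D. Figueira, and P. Lafourcade. Responsibility measures for conjunctive queries with negation. In *ICDT 2026*, LIPIcs 365, article 20. Numbering follows arXiv:2601.04868.

[2] M. Bienvenu, D. Figueira, and P. Lafourcade. Shapley revisited: Tractable responsibility measures for query answers. In *PODS 2025*. Extended version: arXiv:2503.22358. Numbering follows the conference version, as cited in [1].

[3] M. Bienvenu, D. Figueira, and P. Lafourcade. How hard is it to decide if a fact is relevant to a query? In *KR 2026*. Numbering follows arXiv:2604.22422.

[4] H. Chen and S. Mengel. Counting answers to existential positive queries: A complexity classification. In *PODS 2016*.

[5] A. Durand and S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory of Computing Systems* 57(4), 2015. Numbering follows arXiv:1303.2059.

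[6] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10(3), 1989.

[7] R. Pichler and S. Skritek. Tractable counting of the answers to conjunctive queries. *Journal of Computer and System Sciences* 79(6), 2013.

[8] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8(2), 1979.
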